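# Exact Market Incentives for AI Safety Investment, With or Without Disruption

Claude

*Autonomous unpublished manuscript*

## Abstract

The safety of a deployed language model depends on investments by its provider and by the firms that use it. Tsoy (2026) modeled these investments as a bargaining game in an AI supply chain and solved its first-order approximation, assuming that the model barely changes production costs. We study the game without this approximation. For subscription-based fees, we solve it for an arbitrary cost advantage, including advantages that push non-adopters out of the market. The first-order formula is an upper bound on safety, and its worst-case relative error is of order $\sqrt\varepsilon$, where $\varepsilon$ is the expansion parameter. Even for arbitrarily small $\varepsilon$, safety can jump down when fines, downstream subsidies, or the market size increase. For token-based fees, we solve the game when downstream training is expensive or firms are numerous, and we show that a symmetric bargaining solution need not exist otherwise. With many firms, safety investment vanishes under subscriptions but can persist under token-based fees, which reverses the first-order ranking.

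## 1 Introduction

Unsafe outputs of large language models (LLMs) are costly for the firms that deploy them. Both these firms and the model provider can reduce the risk by training on more data. A regulator therefore needs to know how much each party will invest, and how the answer responds to competition, fines, and subsidies.

Tsoy (2026) studies these questions for one provider that bargains over fees with $m$ competing firms. The main theorem of that paper gives the investment levels and their comparative statics after profits are linearized. The linearization requires an "absence of disruption": a ratio $\varepsilon$, which compares the LLM's effect on costs with the firms' margins, must be very small. This excludes LLMs that substantially change an industry. Since $\varepsilon$ grows linearly in $m$, it also excludes any fixed LLM in a sufficiently fragmented industry.

**Contributions.** We remove the linearization and the bound on the LLM's cost advantage. We replace the smallness of the safety penalty with an explicit inequality.

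For subscription-based fees, we find the exact investment levels (Theorem 5.2). The provider chooses between a low and a high level, and it can switch between them discontinuously. We recover the earlier formula as a limit, with an error bound of optimal order (Theorem 5.3). We then show that safety remains monotone in the provider's bargaining power and data cost, but that five other monotonicity properties fail (Theorem 5.4).

For token-based fees, we give the exact solution in an explicit region where only the provider invests (Theorem 5.5). Some restriction is necessary, because symmetric bargaining solutions can fail to exist (Proposition 5.6).

## 2 Related Work

**Safety incentives in AI supply chains.** The game is due to Tsoy (2026). Appendix E.2 of that paper observes informally that a large cost advantage makes outside options zero and that exit creates kinks in profits. It does not derive the provider's investment in these cases. Laufer et al. (2025) show that weak safety floors can backfire in a revenue-sharing game with quadratic costs. In our setting, backfiring comes from fines and subsidies instead. Qian et al. (2026) study subsidies and competition policy for a price-setting provider and two firms, without bargaining or upstream safety investment.

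**Industrial organization.** Our downstream stage is a strategic cost-reduction game in the sense of Brander and Spencer (1983). The bargaining concept is that of Horn and Wolinsky (1988). Iozzi and Valletti (2014) show that negotiated input prices depend on whether rivals react to a breakdown. The token markup that we obtain for zero outside options is familiar from this literature. The idea that a supplier may invest to weaken its buyers' alternatives appears in Inderst and Wey (2011). In our game, the buyers' own investments switch this motive off below a threshold, which causes the jump.

**Patent licensing.** Kamien and Tauman (1986) compare fixed fees with royalties, and Sen and Tauman (2018) show that royalties are generically better for the innovator in large industries. Our comparison of fee types has a similar flavor, but it concerns negotiated fees and investment at both levels of the chain.

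## 3 Framework

One provider serves $m\ge2$ firms. The game has four stages, and all earlier moves are observed.

1. The provider chooses $n\ge1$ at cost $\lambda_p(n-1)$.
2. The provider bargains with each firm $i$ over a fee $t_i$.
3. Each firm with access to the LLM (an *adopter*) chooses $k_i\ge0$ at cost $\lambda k_i$.
4. All firms choose quantities $q_i\ge0$.

**Bargaining.** A party's *gain* from deal $i$ is its profit minus its profit in the subgame where only firm $i$ lacks access. A fee vector is a *bargaining solution* if each $t_i$ maximizes
$$(\text{firm } i\text{'s gain})^{1-\phi}\,(\text{provider's gain})^{\phi}$$
over the fees that make both gains non-negative, given the other fees. Here $\phi\in(0,1)$. As in Tsoy (2026), we consider pure strategies and outcomes in which all firms adopt.

## 4 Game-Theoretic Model

**Production.** Firm $i$ sells $Mq_i$ units at price $1-q_i-\gamma\sum_{j\ne i}q_j$, where $\gamma\in(0,1)$. Inference costs the provider $w$ per unit. An adopter pays $Mq_iw+t_i$ under subscription-based fees. It pays $Mq_it_i$ under token-based fees, with markup $\tau_i:=t_i-w\ge0$.

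**Safety.** Put $s:=n^\rho$, where $\rho\in(0,1)$. An adopter's cumulative investment level is $z_i=s+k_i$, and its unit cost is $a+bz_i^{-\beta}$, with $b,\beta>0$. A non-adopter's unit cost is $a_0$. Denote
$$v:=1-a-w,\qquad \delta:=a_0-a-w,\qquad x(z):=v-bz^{-\beta},\qquad x_0:=v-\delta.$$
A firm's *margin* is one minus its effective unit cost. It equals $x(z_i)-\tau_i$ for an adopter, with $\tau_i=0$ under subscriptions, and $x_0$ for a non-adopter. We allow any $\delta\in(0,v]$. Larger values are equivalent to $\delta=v$, since non-adopters then never produce.

We also use
$$\eta:=2-\gamma,\qquad d_j:=2+\gamma(j-1),\qquad \alpha_j:=\frac{d_{j-1}}{\eta d_j},\qquad \theta:=\frac{\gamma(m-1)}{d_{m-1}},$$
and write $d:=d_m$ and $\alpha:=\alpha_m$. Then $\alpha(1-\theta)=1/d$, $\;1/\alpha=2-\gamma\theta>\eta$, and $d\le\frac32d_{m-1}$.

**First-order benchmark.** Let $A:=2M\alpha v/d$ and
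$$k_m:=\Big(\frac{\beta bA}{\lambda}\Big)^{\frac1{1+\beta}},\qquad n_s:=\Big(\frac{m\phi\rho\lambda}{\lambda_p}\Big)^{\frac1{1-\rho}},\qquad n_b:=\Big(\frac{m\phi\rho\beta bA}{\lambda_p}\Big)^{\frac1{1+\rho\beta}}.$$
The absence-of-disruption assumption reads
$$\varepsilon:=\frac{b+\delta}{(1-\theta)v}\ll1.$$
For the linearized game with subscriptions, Tsoy (2026, Theorem 5.2) obtains the provider's and cumulative levels
$$\tilde n=\max(1,\min(n_s,n_b)),\qquad \tilde z=\max(k_m,\tilde n^\rho).\tag{1}$$
The linearized levels under token-based fees are never higher than these.

**Standing assumption.** We assume only that at least one of the following holds:
$$\text{(R1)}\quad b\le\frac{1+\beta}{1+2\beta}\cdot\frac{\eta v}{d};\qquad\qquad \text{(R2)}\quad b\le\frac v2\ \text{ and }\ 2M\beta^2b^2\le(1+\beta)\eta^2\lambda.$$
Neither condition involves $\delta$, and (R2) does not involve $m$. Condition (R1) holds whenever $\varepsilon\le1/3$.

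## 5 Safety Investments

Fees are subscription-based until stated otherwise. All proofs are in Appendix A.

**Firms' investments.** Define
$$g(z):=\frac{2M\alpha}{d}\,x(z)x'(z),\qquad \hat g(z):=\frac{2M\alpha}{d}\cdot\frac{2x(z)-\gamma x_0}{\eta}\,x'(z).$$
These are an adopter's marginal returns when all firms adopt and when one active rival does not. Let
$$K:=\min\{z\ge1:g(z)\le\lambda\},\qquad \hat K:=\min\{z\ge1:\hat g(z)\le\lambda\},$$
$$F(z):=\frac{Mx(z)^2}{d^2},\qquad D(z):=M\alpha^2\big(x_0-\theta x(z)\big)_+^2.$$

**Proposition 5.1.** *If all firms adopt, the investment stage has a unique equilibrium, $z_i=\max(s,K)$. If one firm does not adopt, an equilibrium exists, and that firm earns $D(\max(s,\hat K))$ in every equilibrium. A bargaining solution exists if and only if*
$$S(s):=F(\max(s,K))-\lambda(K-s)_+-D(\max(s,\hat K))\ge0,$$
*and it is then $t_i=\phi S(s)$.*

**Provider's investments.** The provider maximizes
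$$V(n):=m\phi S(n^\rho)-\lambda_p(n-1).$$
Following Tsoy (2026), we assume that adoption is profitable, meaning $\max V>0$. This is automatic if $\delta>b$ (Lemma A.3).

Let $n_h$ be the unique root in $(1,\infty)$ of
$$n^{1+\rho\beta}=\frac{2m\phi\rho\beta bM}{\lambda_p}\Big[\frac{x(n^\rho)}{d^2}+\alpha^2\theta\big(x_0-\theta x(n^\rho)\big)_+\Big],\tag{2}$$
or $1$ if there is no such root. Define $n_d$ in the same way without the second term in brackets, and put
$$n_\ell:=\max\Big(1,\ \min\big(n_s,\ \max(K^{1/\rho},n_d)\big)\Big).$$

**Theorem 5.2.** *There is a threshold $\mu^*\in(0,\infty)$, independent of $\phi$ and $\lambda_p$, such that the provider's and cumulative investment levels are*
$$n^*=\begin{cases}n_\ell,&\phi/\lambda_p<\mu^*,\\ n_h,&\phi/\lambda_p>\mu^*,\end{cases}\qquad z^*=\max\big(K,(n^*)^\rho\big).$$
*In all cases, including $\phi/\lambda_p=\mu^*$, the optimal levels are exactly the maximizers of $V$ on $\{n_\ell,n_h\}$. Moreover:*

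*(a) If $x_0\le\theta x(\hat K)$, so that a non-adopter always exits, then $n^*=n_\ell$ for all $\phi$ and $\lambda_p$.*

*(b) If $x_0>\theta x(\hat K)$, $\hat K>1$, and $\delta>b$, then both levels are optimal at the threshold, and there $n_\ell^\rho<\hat K<n_h^\rho$. Thus $n^*$ and $z^*$ jump.*

To interpret the result, suppose $1<K<\hat K$. Below $K$, the provider's data replace data that the firms would otherwise collect. Between $K$ and $\hat K$, they lower all firms' costs equally, and competition dissipates part of the benefit. Above $\hat K$, they also strengthen the rivals of a firm that walks away, so the return rises again. The linearization sets $K=\hat K$ and loses the middle range.

The jump relies on rivals investing after they see a breakdown, as the order of moves prescribes. One could instead freeze their costs at the agreement values, which is equivalent at first order. For $\delta>b$, that variant has the solution $\max(1,\min(n_s,\max(K^{1/\rho},n_h)))$; see Appendix A.3.

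**Accuracy of the benchmark.** Formula (1) never understates safety.

**Theorem 5.3.** *Every equilibrium satisfies*
$$1-\sqrt{\frac{10\,\varepsilon}{\rho(1-\rho)}}\ \le\ \frac{n^*}{\tilde n}\ \le\ 1,$$
*and the same bounds hold for $z^*/\tilde z$. For any fixed $m,\gamma,\beta,\rho,\phi$, there are games with $\varepsilon\to0$ in which both relative errors are at least a positive constant times $\sqrt\varepsilon$.*

**Comparative statics.** We say that the levels *jump down* along a parameter if, however ties are broken, there is $c>0$ such that arbitrarily small increases of the parameter can lower both $n^*$ and $z^*$ by at least $c$.

**Theorem 5.4.**

*(a) The levels $n^*$ and $z^*$ are non-decreasing in $\phi$ and non-increasing in $\lambda_p$.*

*(b) Choose one of the parameters $b$, $M$, $1/\lambda$, or $v$ (at fixed $\delta$), and any $\varepsilon_0>0$. For suitable values of the other parameters, the levels jump down along the chosen one within a range where $\varepsilon<\varepsilon_0$.*

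*(c) Assume (R2) and $\delta>b$. Suppose that $\hat K=1$ with both $m$ and $m+1$ firms, and that*
$$m\ge m_0:=1+\frac1\gamma\sqrt{\frac{2\eta v}{\delta-b}}.$$
*Then adding a firm lowers $n^*$ and $z^*$, strictly unless they already equal $1$.*

*(d) Assume (R2) and $\delta>b$. Then $n^*=z^*=1$ for all large $m$, so nobody invests.*

For $\delta=2b\to0$, we have $\varepsilon=O(\sqrt b)$ near $m_0$. Hence the reversal in (c) also occurs at arbitrarily small $\varepsilon$. Table 1 summarizes the comparison.

*Table 1: Comparative statics of the cumulative level.*

| Parameter | Linearized game | Exact game |
|---|---|---|
| $\phi$, $1/\lambda_p$ | Non-decreasing | Non-decreasing |
| $b$, $M$, $1/\lambda$, $v$ | Non-decreasing | Can jump down |
| Large $m$ | Non-decreasing | Falls to $1$ under (R2) and $\delta>b$ |

**Token-based fees.** A markup changes quantities, and hence the revenue that the provider collects from the other firms. For $y>x_0$, define
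$$r(y):=\frac{(x_0-\theta y)_+}{(1-\theta)y},\qquad h(r):=\frac{\phi(1-\theta)(1-r^2)}{\phi(1-\theta)(1-r^2)+2(1-\phi)(1-\theta+\theta r)}.$$

**Theorem 5.5.** *Assume (R2), $\delta>b$, and $k_m^{1+\beta}\le(1-\phi)/2$. The last condition holds for all large $m$. Under token-based fees, every $n\ge1$ leads to a unique symmetric bargaining solution. No firm invests, and the markup is $x(n^\rho)-y_n$, where $y_n>x_0$ is the unique root of*
$$y\,\big(1+h(r(y))\big)=x(n^\rho).\tag{3}$$
*The provider's level $n^*_{\rm tok}$ therefore maximizes $\frac{Mm}{d}\,y_n\,(x(n^\rho)-y_n)-\lambda_pn$. Moreover:*

*(a) If $x_0\le\theta(1-\phi/2)(v-b)$, the subscription level is $n_d$, while $n^*_{\rm tok}$ is $n_d$ with $\phi$ replaced by $\phi(2-\phi)d/4$. Unless both equal $1$, token-based fees give strictly more safety if and only if $(2-\phi)d>4$.*

*(b) If $\delta\le\phi v/2$, then*
$$\lim_{m\to\infty}n^*_{\rm tok}=\max\Big(1,\Big(\frac{\rho\beta bMx_0}{\gamma\lambda_p}\Big)^{\frac1{1+\rho\beta}}\Big).$$

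Subscriptions are paid out of downstream profits, which competition erodes. Markups are passed on to consumers and survive competition.

For example, take $v=\gamma=\rho=\phi=\frac12$, $\beta=1$, $b=0.01$, $\delta=0.02$, $M/\lambda=10^3$, and $M/\lambda_p=10^5$. As $m\to\infty$, the linearized provider's levels tend to about $48$ under subscriptions and $40$ under token-based fees. The exact limits are $1$ and about $61$.

Theorem 5.5 cannot be extended to all parameters.

**Proposition 5.6.** *For every $\gamma$, there is a game with token-based fees, $m=2$, $\delta>b$, and (R2) in which no symmetric bargaining solution exists for an interval of values of $n$.*

## 6 Effects of Regulation

We return to subscription-based fees.

**Downstream regulation.** The finding of Tsoy (2026) that safety floors do not backfire carries over to the exact game.

**Proposition 6.1.** *Let $\delta>b$, and require $z_i\ge k_0$ of all adopters. If adoption remains profitable, the largest optimal $n$ and the corresponding cumulative level do not decrease.*

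**Indirect regulations.** Fines raise $b$, and downstream subsidies lower $\lambda$. Both are harmless for safety in the linearized game, but both can reduce it by Theorem 5.4(b). They make rivals invest more after a breakdown, and the provider may respond by abandoning the high level $n_h$. An upstream subsidy never reduces safety, by Theorem 5.4(a).

## 7 Conclusion

We solved the subscription game exactly and the token game in an explicit region. The linearization approximates subscription investment levels when $\varepsilon$ is small, but it can give the wrong direction for the effects of fines, subsidies, and competition.

**Limitations.** We keep symmetric firms, pure strategies, full adoption, and an explicit bound on $b$. We do not solve the token game in the region where firms invest.

**Future directions.** By Proposition 5.6, a complete treatment of that region requires asymmetric or randomized agreements. Safety penalties that violate both (R1) and (R2) also remain open.

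## Appendix A: Proofs

### A.1 Auxiliary Results

**Competition.** Given margins $x_1,\dots,x_m$, the Cournot best-response conditions are equivalent to
$$\eta q_i=(x_i-P)_+,\qquad P=\gamma\sum_lq_l.$$
Thus $P$ is the unique root of $\eta P=\gamma\sum_l(x_l-P)_+$, and firm $i$'s market profit is $Mq_i^2$. The aggregate $P$ is continuous and non-decreasing in all margins. It increases strictly in the margin of an *active* firm, meaning one with $q_i>0$. Since margins are at most $v$, we have $P\le\gamma mv/d$.

For an active firm, the right and left derivatives of $q_i$ in $x_i$ are $\alpha_{j^+}$ and $\alpha_{j^-}$, where
$$j^+:=\#\{l:x_l>P\},\qquad j^-:=\#\{l:x_l\ge P\}.$$
If all rivals of $i$ are active with margin $y$, then $q_i=\alpha(x_i-\theta y)_+$. If $i$ is also active, each rival produces $(2y-\gamma x_i)/(\eta d)$.

Put $\kappa_j:=\lambda\eta/(2M\alpha_j)$. This sequence decreases in $j$, and $\kappa_m>\lambda\eta^2/(2M)$.

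**Lemma A.1.** *Let $\kappa\ge\kappa_m$ and $p\in\mathbb R$. Assume either (R2), or (R1) and $p\le\gamma mv/d$. If $1\le z<\bar z$ and $(x(\bar z)-p)x'(\bar z)\ge\kappa$, then $(x(z)-p)x'(z)>\kappa$.*

*Proof.* We have
$$\big((x-p)x'\big)'=-\beta bz^{-\beta-2}\big[(1+\beta)(v-p)-(1+2\beta)bz^{-\beta}\big].\tag{4}$$
Under (R1), $v-p\ge\eta v/d$, so this is negative for $z>1$. Under (R2),
$$\Big(x-\frac\kappa{x'}\Big)'=\beta bz^{-\beta-1}-\frac{\kappa(1+\beta)z^\beta}{\beta b}<0.\tag{5}$$
The claim follows because $(x-p)x'-\kappa$ has the sign of $x-\kappa/x'-p$. ∎

**Lemma A.2.** *Assume subscription-based fees or (R2). For any set of adopters, the investment stage has an equilibrium. A profile is an equilibrium if and only if every inactive adopter has $z_i=s$ and every active adopter satisfies*
$$(x_i-P)x'(z_i)\le\kappa_{j^+},\qquad (x_i-P)x'(z_i)\ge\kappa_{j^-}\ \text{ if }z_i>s.\tag{6}$$

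*Proof.* The one-sided derivatives of $Mq_i^2-\lambda z_i$ equal $-\lambda$ for an inactive firm. For an active firm, they have the signs of $(x_i-P)x'(z_i)-\kappa_{j^\pm}$. So the conditions are necessary.

Fix the rivals' choices, and suppose that the left derivative at $\bar z$ is non-negative. For $z<\bar z$, we have $P(z)\le P(\bar z)$. Lemma A.1 with $p=\tau_i+P(\bar z)$ gives
$$(x(z)-\tau_i-P(z))\,x'(z)>\kappa_{j^-(\bar z)}.$$
In particular, the firm is active at $z$. Hence $P(z)<P(\bar z)$ and $j^+(z)\ge j^-(\bar z)$, so both derivatives at $z$ are positive. The payoff is therefore strictly quasi-concave, and the conditions are sufficient.

No firm spends more than $Mv^2$, so we may restrict strategies to compact intervals. A game with compact interval strategy sets and continuous payoffs that are quasi-concave in the player's own action has a pure equilibrium (Debreu, 1952). ∎

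Apply Lemma A.1 with $(p,\kappa)=(0,\kappa_md/\eta)$ and with $(p,\kappa)=(\gamma x_0/2,\kappa_md/2)$. It shows that $g>\lambda$ on $[1,K)$ and $g<\lambda$ on $(K,\infty)$. The same holds for $\hat g$ and $\hat K$.

### A.2 Proof of Proposition 5.1

**All adopters are active.** If some adopter invests, (6) and Lemma A.1 give $x(s)>P$. If none invests, all adopters have margin $x(s)$. Were they inactive, we would have $P\le\gamma x_0/2$. This is impossible, because each of (R1) and (R2) implies $x(1)>\gamma v/2$.

**Equilibria in which all $m$ firms are active.** Here $j^\pm=m$. If two adopters had $z_i>z_l$, then (6) for $i$ and Lemma A.1 would contradict (6) for $l$. So the adopters choose a common level $z$.

With $m$ adopters, (6) reads $g(z)\le\lambda$, with equality if $z>s$. Hence $z=\max(s,K)$. With $m-1$ adopters, the same holds with $\hat g$. Hence $z=\hat z:=\max(s,\hat K)$, and the non-adopter earns $D(\hat z)$.

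**Equilibria with an inactive non-adopter.** We must show that $D(\hat z)=0$. Suppose not. At the symmetric profile $\hat z$, all firms are then active, and the aggregate $\hat P$ satisfies $\hat P<x_0\le P$. So some adopter has $z_i>\hat z$ in the equilibrium. By (6) and Lemma A.1,
$$(x(\hat z)-\hat P)x'(\hat z)>(x(\hat z)-P)x'(\hat z)>\kappa_m.$$
This says $\hat g(\hat z)>\lambda$, which contradicts $\hat z\ge\hat K$.

**Bargaining.** Subscriptions do not affect later play. The gains are $S(s)-t_i$ and $t_i$, which gives the last claim. ∎

### A.3 Proof of Theorem 5.2

**Lemma A.3.**

1. *The functions $F$ and $-D$ are bounded, $C^1$, concave, and non-decreasing on $[1,\infty)$, and $F'=(1-\theta)g>0$.*
2. *We have $g\le Ax'$. If $x(z)\ge x_0$, then $(F-D)'(z)\le g(z)$.*
3. *If $x(K)>x_0$, then $K<\hat K$ or $K=\hat K=1$.*
4. *If $S(s)>0$, then $x(\max(s,K))>x_0$. If $\delta>b$, then $S>0$ everywhere.*

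*Proof.* (1) Both (R1) and (R2) give $(1+2\beta)b\le(1+\beta)v$. So (4) with $p=0$ shows that $F$ is concave. The function $D$ is the square of a non-negative convex function. The other claims are immediate.

(2) The first claim holds because $x\le v$. Differentiation gives
$$(F-D)'=2M\alpha^2x'\cdot\max\big\{(1-\theta)^2x,\ (1-\theta)x-\theta(x-x_0)\big\},\tag{7}$$
while $g=2M\alpha^2(1-\theta)xx'$.

(3) The difference $\hat g-g$ has the sign of $x-x_0$. If $K>1$, then $\hat g(K)>g(K)=\lambda$, so $K<\hat K$.

(4) Let $z=\max(s,K)$. If $x(z)\le x_0$, then $\hat g(z)\le\lambda$, so $\hat z\le z$. It follows that $D(\hat z)\ge D(z)\ge F(z)$ and $S(s)\le0$.

Now let $\delta>b$. Then $\hat z\ge z$ by (3). Appendix A.2 shows that $x(s)>P=\gamma mx(z)/d\ge\theta x(z)$. By deviating to $z_i=s$, an adopter therefore earns $M\alpha^2(x(s)-\theta x(z))^2>D(z)\ge D(\hat z)$ before fees. Its equilibrium profit is at least as large. ∎

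**Two concave problems.** Let
$$U(s):=F(\max(s,K))-\lambda(K-s)_+.$$
Since $F'\le\lambda$ on $[K,\infty)$, the function $U$ is concave and strictly increasing. Hence
$$V_\ell(n):=m\phi\big(U(n^\rho)-D(\hat K)\big)-\lambda_p(n-1)$$
is strictly concave. So are $m\phi F(n^\rho)-\lambda_pn$ and $V_h(n):=m\phi(F-D)(n^\rho)-\lambda_p(n-1)$. Their first-order conditions are the two versions of (2), so their maximizers are $n_d$ and $n_h$.

For $n^\rho<K$, we have $V_\ell'(n)>0$ if and only if $n<n_s$. For $n^\rho>K$, we have $V_\ell'(n)>0$ if and only if $n<n_d$, and this implies $n<n_s$. Thus $n_\ell$ maximizes $V_\ell$. The same argument with $F-D$ in place of $F$, using Lemma A.3(2), solves the variant with frozen costs.

**Two candidates.** The function $V$ is continuous and tends to $-\infty$, so it has a maximizer $n$. Put $s=n^\rho$.

We have $V\ge V_\ell$, with equality when $s\le\hat K$. In that case $n$ also maximizes $V_\ell$, so $n=n_\ell$.

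Suppose that $s>\hat K$. Profitability gives $S(s)>0$. If $s\le K$, then parts (4) and (3) of Lemma A.3 would give $s\le K\le\hat K$, a contradiction. So $s>\max(K,\hat K)$ and $V=V_h$ near $n$. Hence $n=n_h$.

**Threshold.** The maximizers depend on $\phi$ and $\lambda_p$ only through $\mu=\phi/\lambda_p$. Let $n_1$ and $n_2$ be optimal for $\mu_1<\mu_2$. Adding the two optimality inequalities gives
$$(\mu_2-\mu_1)\big(S(n_2^\rho)-S(n_1^\rho)\big)\ge0.$$
Since $S$ is strictly increasing, $n_2\ge n_1$.

Let $\mu^*$ be the infimum of those $\mu$ for which some maximizer has $n^\rho>\hat K$. It is positive because $S$ is Lipschitz, and finite because $S$ is strictly increasing. The formula for $n^*$ follows.

**Part (a).** Here $D(\hat K)=0$, so $V=V_\ell$.

**Part (b).** Here $K<\hat K$ and $D'(\hat K)<0$. Thus $V'$ jumps upward at $\hat K^{1/\rho}>1$, and this point is never a maximizer. Limits of maximizers as $\mu\uparrow\mu^*$ and as $\mu\downarrow\mu^*$ are maximizers at $\mu^*$. They lie strictly on opposite sides of $\hat K^{1/\rho}$. ∎

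### A.4 Proof of Theorem 5.3

Put
$$\Gamma(n):=\frac{m\phi\rho n^{\rho-1}}{\lambda_p}\min\big(\lambda,Ax'(n^\rho)\big)=\min\Big(\Big(\frac{n_s}n\Big)^{1-\rho},\Big(\frac{n_b}n\Big)^{1+\rho\beta}\Big).$$

**Upper bound.** Let $n^*>1$ and $s=(n^*)^\rho$. We bound the left derivative $S'_-(s)$ using Lemma A.3.

- If $s\le K$, then $K<\hat K$, and $S'_-(s)=\lambda\le g(s)\le Ax'(s)$.
- If $s>K$, then $x(s)>x_0$, and $S'_-(s)\le(F-D)'(s)\le g(s)\le\min(\lambda,Ax'(s))$.

In both cases, $V'_-(n^*)\ge0$ implies $\Gamma(n^*)\ge1$. So $n^*\le\tilde n$. Since $g\le Ax'$, we also have $K\le\max(1,k_m)$, and hence $z^*\le\tilde z$.

**Lower bound.** We may assume that $\varepsilon\le1/2$ and $\tilde n>1$. Call $\{n:K\le n^\rho\le\hat K\}$ the *gap*.

For $s<K$, we have $S'\ge\lambda$ almost everywhere. For $s>\max(K,\hat K)$, equation (7) gives $S'\ge(1-\varepsilon)Ax'$. Also, $\Gamma(n)\ge1+(1-\rho)(1-n/\tilde n)$ for $n\le\tilde n$, by convexity. So for almost all such $n$ outside the gap,
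$$\frac{V'(n)}{\lambda_p}\ge(1-\varepsilon)\Gamma(n)-1\ge\frac{1-\rho}2\Big(1-\frac n{\tilde n}\Big)-\varepsilon.$$
Inside the gap, $V'/\lambda_p\ge-1$, which is at most $3/2$ below this bound.

If $\hat K>K$, then $\hat g(\hat K)=\lambda\ge g(K)$. Therefore
$$(K/\hat K)^{1+\beta}\ge\frac{v-b}{v+\delta}\ge1-\varepsilon.$$
The part of the gap below $\tilde n$ thus has length at most $\tilde n\varepsilon/\rho$. With $u:=1-n^*/\tilde n$, integration gives
$$0\ge\frac{V(\tilde n)-V(n^*)}{\lambda_p\tilde n}\ge\frac{1-\rho}4u^2-\varepsilon-\frac{3\varepsilon}{2\rho}.$$
Hence $u^2\le10\varepsilon/(\rho(1-\rho))$. Finally, $g\ge(1-\varepsilon)Ax'$ gives $K\ge(1-\varepsilon)k_m$, and the bound for $z^*$ follows.

**Sharpness.** We use two facts. First, $g/(Ax')$ and $\hat g/(Ax')$ lie in $[1-2\varepsilon,1+\varepsilon]$. So for $k_m\ge2$,
$$K=k_m(1+O(\varepsilon)),\qquad \hat K=k_m(1+O(\varepsilon)).\tag{8}$$
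Second, $n_b^{1+\rho\beta}=n_s^{1-\rho}k_m^{1+\beta}$, as noted by Tsoy (2026). So $n_b$ is a weighted geometric mean of $n_s$ and $k_m^{1/\rho}$.

Fix $M$ and $v$, and let $\delta=2b\to0$. Choose $\lambda$ and $\lambda_p$ so that $k_m=2$ and $n_b=(1+c\sqrt b)2^{1/\rho}$, for a constant $c>0$. Then $\tilde n=n_b$ and $n_s\to2^{1/\rho}$. Moreover,
$$\Big(\frac{\hat K}K\Big)^{1+\beta}=\frac{2x(\hat K)-\gamma x_0}{\eta\,x(K)}\ge1+\frac{\gamma b}{\eta v}.$$

On the gap, $V'/\lambda_p\le(1-\theta)(n_s/n)^{1-\rho}-1$, which tends to $-\theta$. So for small $b$, the function $V/\lambda_p$ loses at least $c_1b$ across the gap. Beyond the gap, $V'/\lambda_p\le(n_b/n)^{1+\rho\beta}-1$. By (8), it then regains at most $c_2c^2b$. The positive constants $c_1$ and $c_2$ do not depend on $c$.

For $c^2<c_1/c_2$, we conclude that $(n^*)^\rho\le z^*\le\hat K=2+O(b)$. On the other hand, $\tilde z=\tilde n^\rho=2(1+c\sqrt b)^\rho$. Since $\varepsilon$ is proportional to $b$, the claim follows. ∎

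### A.5 Proof of Theorem 5.4

**Part (a).** Appendix A.3 shows that $n^*$ is non-decreasing in $\phi/\lambda_p$, and $K$ does not depend on this ratio.

**Part (b).** Start from parameters with $v=1/3$, $\delta=3b$, and $k_m=n_s^\rho=4$. Multiply the chosen parameter by $t\in[1/2,2]$. Then $k_m=4t^{1/(1+\beta)}>2$, while $n_s$ is constant or decreasing in $t$. Hence $\tilde n^\rho>k_m$ at $t=1/2$, and $\tilde n^\rho<k_m$ at $t=2$.

Now scale $b,\delta,\lambda,\lambda_p$ by a small common factor. This preserves $k_m,n_s,n_b$ and makes $\varepsilon$ uniformly small. By Theorem 5.3 and (8), every maximizer has $n^\rho>\hat K$ at $t=1/2$ and $n^\rho<\hat K$ at $t=2$.

The hypotheses of Theorem 5.2(b) hold for all $t$, since $\varepsilon<1$ gives $x_0>\theta v$. So no maximizer has $n^\rho=\hat K(t)$. The function $\hat K(t)$ is continuous, and the graph of the maximizers is compact. Hence $|n^\rho-\hat K(t)|\ge c_0$ on this graph, for some $c_0>0$.

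For any selection of maximizers, bisection gives arbitrarily close $t_1<t_2$ with
$$n^*(t_1)^\rho\ge\hat K(t_1)+c_0,\qquad n^*(t_2)^\rho\le\hat K(t_2)-c_0.$$
Since $K<\hat K$, both $n^*$ and $z^*$ jump down.

**Part (c).** Here $K=\hat K=1$, so $n^*=n_h$. By (7),
$$m(F-D)'=2Mx'\cdot\max\Big\{\frac{m}{d^2}x,\ \ \frac{m\alpha}dx-m\alpha^2\theta(x-x_0)\Big\}.$$
It suffices to show that both entries decrease strictly in the real variable $m\ge m_0$.

The first does, because $\gamma m>\sqrt{2\eta}>\eta$. For the second, note that
$$\frac{m\alpha}d=\frac1{\gamma\eta}\Big(1-\frac2d+\frac{\gamma\eta}{d^2}\Big),\qquad \alpha^2\theta=\frac{(d-\gamma)(d-2)}{\eta^2d^2},$$
and that $\alpha^2\theta$ increases in $m$. Using $x\le v$ and $x-x_0\ge\delta-b$, the derivative of the second entry is less than
$$\frac{2\eta v-(d-2)^2(\delta-b)}{\eta^2d^2}\le0.$$

**Part (d).** As $m\to\infty$, we have $\theta\to1$, $g(1)\to0$, and $m/d^2\to0$. Since $x(1)>x_0$, eventually $D\equiv0$, $K=1$, and $n_d=1$. Theorem 5.2(a) gives $n^*=n_\ell=1$. ∎

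### A.6 Proof of Theorem 5.5

The condition on $k_m$ holds for large $m$ because $A\to0$. Fix $s$, write $x=x(s)$, and put
$$\bar q:=\frac{\kappa_m}{\eta x'(s)}=\Big(\frac s{k_m}\Big)^{1+\beta}\frac vd\ge\frac{2v}{(1-\phi)d}.$$

**Who invests.** Investments only raise $P$. So by (6) and Lemma A.1, a firm invests in equilibrium only if its quantity at the zero-investment profile exceeds $\bar q$.

Let the rivals of firm $i$ have a common markup $\tau\ge0$, and put $y:=x-\tau$. Their zero-investment quantities are at most $v/d_{m-1}<\bar q$. Hence they never invest, whatever happens in negotiation $i$. Firm $i$ does not invest when $\tau_i$ is near $\tau$.

**Necessity.** A symmetric solution must have $x_0<y<x$. Indeed, if $y<x_0$ and $x_0>0$, the firm's gain is negative. The other excluded cases are $\tau=0$, $\;y=x_0>0$, and $y\le0=x_0$. In each of them the Nash product is zero. It becomes positive if $\tau_i$ is, respectively, slightly above $0$, slightly below $\tau$, or slightly below $x$.

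For $x_0<y<x$, put $q:=y/d$ and $r:=r(y)$. After a breakdown, firm $i$ produces $q_0=\alpha(x_0-\theta y)_+=rq$. If it adopts and produces $q_i>0$, its rivals produce $Q=\theta(y/\gamma-q_i)_+$ in total, and $\tau_i=x(z_i)-2q_i-\gamma Q$. The provider's gain divided by $M$ is therefore
$$q_i\big(x(z_i)-2q_i\big)+(\tau-\gamma q_i)Q-\tau\theta(y/\gamma-q_0).\tag{9}$$
If we drop the positive part in $Q$, this expression becomes $G(q_i)+q_i(x(z_i)-x)$, where
$$G(q_i):=q_i\big((1-\theta)x-q_i/\alpha\big)+\theta\tau q_0.$$

Near $\tau_i=\tau$, the Nash product is thus proportional to
$$N(q_i):=(q_i^2-q_0^2)^{1-\phi}G(q_i)^\phi.$$
We have $G(q)=\tau q(1-\theta+\theta r)$ and $G'(q)=-(1-\theta)(y-\tau)$. So $N'(q)=0$ reads
$$2(1-\phi)\,\tau\,(1-\theta+\theta r)=\phi(1-\theta)(y-\tau)(1-r^2).\tag{10}$$
This is $\tau=h(r)y$, which is (3). Both $h$ and $r$ are non-increasing. The left side of (3) therefore increases continuously and strictly from $x_0$ to $\infty$, so there is exactly one root.

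**Sufficiency.** Let $y$ be this root. Since $h<1$, we have $\tau<y$. If $q_i>y/\gamma$, the coefficient of $Q$ in (9) is then negative. So (9) is always at most $G(q_i)+q_i(x(z_i)-x)$.

Consider a deviation after which firm $i$ does not invest. Its Nash product is zero if $q_i=0$, and otherwise it is at most $MN(q_i)$. The function $N$ is log-concave on the interval where both factors are positive, so $N(q_i)\le N(q)$.

Now consider a deviation after which firm $i$ invests. By (5) and (6),
$$0<x(z_i)-x<\frac{\kappa_m}{x'(z_i)}-\frac{\kappa_m}{x'(s)}\le\eta(q_i-\bar q)\le\frac{q_i-\bar q}\alpha.$$
In particular, $q_i>\bar q>q$. Equation (10) gives $\theta\tau r\le\phi(1-\theta)x/(2(1-\phi))$. Hence (9) is at most
$$q_i\Big((1-\theta)x-\frac{\bar q}\alpha\Big)+\theta\tau rq\ \le\ (1-\theta)xq_i\Big(1-\frac2{1-\phi}+\frac\phi{2(1-\phi)}\Big)<0.$$
Such a deviation is infeasible. So the root gives a bargaining solution, and the provider's revenue net of inference costs is $Mm\tau y/d$.

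**Part (a).** The root is $y=(1-\phi/2)x$, since then $r=0$ and $h(0)=\phi/(2-\phi)$. The revenue is $m\phi F(s)\cdot(2-\phi)d/4$. Under subscriptions, $K=1$ and $D\equiv0$, so the revenue is $m\phi F(s)$. The claim follows, since $n_d$ increases strictly in the coefficient of $F$ once it exceeds $1$.

**Part (b).** If $r(y)>0$, then $y<x_0/\theta$. If $r(y)=0$, then $y=(1-\phi/2)x<x_0$, which is impossible. Hence $x_0<y<x_0/\theta$.

As $m\to\infty$, the revenue therefore converges uniformly in $n$ to $Mx_0(x(n^\rho)-x_0)/\gamma$. The maximizers are bounded, and the limiting objective is strictly concave. So they converge to its maximizer, which is the stated value. ∎

### A.7 Proof of Proposition 5.6

Take $m=2$, $\beta=1$, $\delta=v$, $c:=8d/v$, and $\lambda=2M\alpha b/c$. Let $b$ be small, so that (R2) holds.

**Unique continuation.** Suppose that some fees admit two investment equilibria $z\ne\bar z$, with aggregates $P\le\bar P$. After relabeling them if $P=\bar P$, some firm has $\bar z_i>z_i$. By Lemma A.1, every firm $l$ that invests at $\bar z$ has $x(s)-\tau_l>\bar P$.

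If $P<\bar P$, every firm counted in $j^-(\bar z)$ is therefore active at $z$. If $P=\bar P$, firm $i$ is active at $z$, and the other firm produces more at $z$ than at $\bar z$, so it is also active. In both cases $j^+(z)\ge j^-(\bar z)$. Lemma A.1 then contradicts (6) for firm $i$ at $z$.

So the equilibrium is unique. By the closed-graph property, payoffs are continuous in $(\tau_1,\tau_2,s)$. A breakdown, or any markup above $v$, is equivalent to the markup $v$.

**Revenue.** By Lemma A.2, quantities $q_1,q_2>0$ arise exactly under the markups
$$\tau_i=X(q_i)-2q_i-\gamma q_{3-i},\qquad X(q):=v-\frac b{\max(s,\sqrt{cq})}.$$
The provider's revenue divided by $M$ is
$$f(q_1)+f(q_2)+\gamma(q_1-q_2)^2,\qquad f(q):=qX(q)-dq^2.$$
The function $X$ is $O(b)$-Lipschitz. So if a change in $\tau_1$ moves $q_1$ by $\Delta$, it moves $q_2$ by $-\sigma\Delta$, where $\sigma=\gamma/2+O(b)\in(0,1)$.

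We have $f=\max(f_N,f_I)$, where
$$f_N(q)=qx(s)-dq^2,\qquad f_I(q)=vq-b\sqrt{q/c}-dq^2.$$
The two branches meet in a convex kink at $q^\circ=s^2/c$. On $[1/c,\infty)$, both are strictly concave, with maximizers $q_N,q_I=v/(2d)+O(b)$.

Since $(v-b)^2/(4d)<f_I(q_I)<v^2/(4d)$, we can choose $s>1$ with $f_N(q_N)=f_I(q_I)$. Both points then maximize $f$, and $q_N<q^\circ<q_I$. Thus $f$ has two equal peaks and a local minimum at $q^\circ$.

**A better deal always exists.** We claim that at any symmetric markup, some admissible change in $\tau_1$ strictly raises revenue and leaves firm 1 active. Let $q$ be the common quantity.

- If $q=0$, take $\tau_1=x(s)/2$.
- If $q>0$ and $f'(q)\ne0$, move $q_1$ slightly in the direction of $f'(q)$. The first-order change is $(1-\sigma)f'(q)\Delta>0$. This lowers $\tau_1$ only when $q<q_I$, where the markup is positive.
- If $q=q^\circ$, a small move raises both $f(q_1)$ and $f(q_2)$.
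- If $q$ is a peak, move $q_1$ to the other peak. Then $q_2$ moves away from the kink, along a branch where $f''\ge-2d$. The change is at least $(\gamma(1+\sigma)^2-d\sigma^2)\Delta^2=(\gamma d/2+O(b))\Delta^2>0$. The markup remains $v/2+O(b)$.

An active firm earns a positive profit. This is clear if it does not invest, and otherwise it follows from the strict quasi-concavity in Lemma A.2. Since $x_0=0$, firm 1's gain after the change is positive.

**Conclusion.** Suppose that symmetric solutions exist along sequences $\phi_j\to1$ and $s_j\to s$. Pass to a subsequence on which the markups converge in $[0,v]$, and apply the change above at the limit. The Nash product after the change tends to the provider's new gain. This strictly exceeds the provider's old gain, which bounds the upper limit of the Nash products at the solutions. This is a contradiction. So no symmetric solution exists for $\phi$ near $1$ and $n^\rho$ near $s$. ∎

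### A.8 Proof of Proposition 6.1

Under the floor, the adopters play the original investment game with $s$ replaced by $\max(s,k_0)$, and each pays an additional $\lambda(k_0-s)_+$. The surplus becomes
$$S_0(s)=S(\max(s,k_0))-\lambda(k_0-s)_+.$$
Since $\delta>b$, Lemma A.3 gives $S'\le\lambda$ almost everywhere. So $S_0-S$ is non-decreasing. No smaller $n$ can therefore do strictly better than an old maximizer, and the largest maximizer does not decrease. Neither does the cumulative level $\max(k_0,K,n^\rho)$. ∎
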